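# SURVIVABLE NETWORK DESIGN: PRICING P–CYCLES ON NETWORKS OF SMALL PATHWIDTH

Claude

*Autonomous unpublished manuscript*

**Abstract** We sharpen the theorem of Rajan and Atamtürk that pricing directed p–cycles is $\mathcal{NP}$–hard. Given a path decomposition of width $w$ and polynomially bounded integer weights, we solve the pricing problem in randomized time $(3+2\sqrt2)^w$, up to a polynomial factor. The base drops to $3+\sqrt2$ for symmetric arc weights and to $3$ when chords have no weight. None of these bases can be lowered unless the Primal Pathwidth Strong Exponential Time Hypothesis fails for randomized algorithms. We also show that the linear programming relaxation of the design model is itself strongly $\mathcal{NP}$–hard. Under the same hypothesis, $3+2\sqrt2$ is the optimal base for solving it to inverse polynomial accuracy on polynomially bounded data.

**Keywords:** Column generation, p–cycles, pathwidth, pricing complexity, survivable network design.

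## 1. Introduction

In this paper we study how much computation it takes to protect a telecommunication network with cycles. Let $G=(N,E)$ be a simple undirected graph with nodes $N$ and links $E$. A *p–cycle* is a simple directed cycle with at least three arcs. Slack reserved on it protects its own links as well as its *chords*, the other links with both ends on the cycle.

Undirected p–cycles are due to Grover and Stamatelakis [6]. Rajan and Atamtürk [12] use directed ones in a model that chooses flows and slacks together, and solve its linear programming (LP) relaxation by column generation. Their main theorem, proved on complete graphs, is that finding a p–cycle of negative reduced cost is $\mathcal{NP}$–hard. This leaves open how fast pricing can be on a network with small separators. It also leaves open whether a method other than column generation could solve the relaxation efficiently.

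Related hardness results are known. Pricing with zero chord weights is treated as polynomial in [12]. However, with arc weights of both signs it contains negative cycle detection in mixed graphs, which Arkin and Papadimitriou [1] prove $\mathcal{NP}$–hard; see [2] for the corresponding cycle decomposition problem. For path–based restoration, pricing complexity is surveyed in [11], and hardness of some of the linear programs is proved in [15].

Exact exponential bases are known for other cycle problems. The work closest to ours is by Cygan, Kratsch, and Nederlof [3], who decide undirected Hamiltonicity with base $2+\sqrt2$ in the pathwidth and give a matching reduction from satisfiability. Directed Hamiltonicity can be decided with base $6$ in the treewidth [4]. Neither problem has chord weights, and we know of no tight bound for p–cycles.

Here we give matching algorithms and reductions for the three hard cases in Table 1. The fourth case is the classical negative cycle problem in undirected graphs [14, Chapter 29].

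*Table 1.* Base of the pricing time as a function of pathwidth

| Arc weights | Zero chord weights | Arbitrary chord weights |
|---|---|---|
| symmetric | polynomial (known) | $3+\sqrt2$ |
| arbitrary | $3$ | $3+2\sqrt2$ |

A path decomposition is part of the input. The algorithms for the last column are randomized and take time polynomial in the magnitude of the integer weights. The reductions are unconditional and use only integer weights between $-3$ and $6$. They show that the bases are optimal under the hypothesis stated in Section 2.2.

The difficulty is not specific to column generation. The LP relaxation is $\mathcal{NP}$–hard with unit costs and with demands and capacities in $\{0,1,2\}$. For polynomially bounded data and inverse polynomial accuracy, its optimal base under the same hypothesis is $3+2\sqrt2$.

**Outline.** Section 2 defines the problems. Section 3 proves the lower bounds for pricing, and Section 4 gives the matching algorithms. Section 5 treats the LP relaxation, and Section 6 lists open questions.

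## 2. Flows, slacks, and pathwidth

### 2.1 The model and its pricing problem

Let $A$ contain the arcs $(ij)$ and $(ji)$ of every link $[ij]$, and let $C$ be the set of p–cycles. Put $\alpha^c_{ij}=1$ if $c$ uses $(ij)$, and $\rho^c_{ij}=1$ if $[ij]$ is a chord of $c$; both are $0$ otherwise. A commodity $k$ is an ordered pair of distinct nodes with a demand $d_k$. Let $\Delta=\sum_kd_k$. With existing capacities $b$, routing costs $g$, and installation costs $h$, the relaxation of the model in [12] is

$$
\begin{aligned}
\min\ &\sum_k\sum_{(ij)\in A}g^k_{ij}x^k_{ij}+\sum_{e\in E}h_ey_e\\
&x^k\text{ is a flow of value }d_k\text{ for commodity }k&&\forall k\\
\text{(LP)}\qquad&\sum_kx^k_{ij}\le\sum_{c\in C}(\rho^c_{ij}+\alpha^c_{ji})z_c&&\forall (ij)\in A&&(1)\\
&\sum_kx^k_{ij}+\sum_{c\in C}\alpha^c_{ij}z_c\le b_e+y_e&&\forall (ij)\in A,\ e=[ij]&&(2)\\
&x,y,z\ge0.
\end{aligned}
$$

**Pricing Problem of P–cycles (PPP).** For arc weights $f^a$ and chord weights $f^h$, let
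$$f(c)=\sum_{(ij)\in A}\big(f^a_{ij}\alpha^c_{ij}+f^h_{ij}\rho^c_{ij}\big).$$
Find a p–cycle with $f(c)<0$, if there is one.

If $u,v\le0$ are the dual variables of (1) and (2), then $f(c)$ is the reduced cost of $z_c$ for $f^a_{ij}=u_{ji}-v_{ij}$ and $f^h_{ij}=u_{ij}$. We call an instance *symmetric* if $f^a_{ij}=f^a_{ji}$ for all links, and *chord–free* if $f^h=0$.

### 2.2 Pathwidth and satisfiability

A *path decomposition* is a sequence of node sets, called bags, such that every link has both ends in some bag and every node lies in a nonempty interval of bags. Its *width* is the largest bag size minus one. For a formula, we decompose the graph that joins variables sharing a clause.

Call a problem *$\beta$–hard* if, for every $\eta>0$, there is a polynomial–time many–one reduction to it from 3–SAT that turns a decomposition of width $w_0$ into one of width
$$w\le(1+\eta)\,w_0/\log_2\beta+O_\eta(1).\tag{3}$$
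Such a problem is $\mathcal{NP}$–hard. Moreover, solving it in time $(\beta-\varepsilon)^w$ would solve 3–SAT in time $(2-\varepsilon')^{w_0}$ for some $\varepsilon'>0$, both up to polynomial factors. The *Primal Pathwidth Strong Exponential Time Hypothesis* of Lampis [9] says that no such 3–SAT algorithm exists. We take it to include randomized algorithms.

We do not assume the Exponential Time Hypothesis or its usual strong form, whose refutation was announced in 2026; see [8]. The new algorithms are subexponential in the number of variables, which may far exceed $w_0$. We know of no refutation of Lampis's hypothesis.

Our reductions start from a *system* of variables over $\mathbf Z_q$ and a sequence of *tests*. A test is a list of pairs $(\nu,s)$ with distinct variables $\nu$. It is passed if some listed variable differs from its listed value. A variable is *active* from the first test that lists it to the last. The grouping of bits in the next lemma follows [9, 10].

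**Lemma 1** *Fix $q\ge2$ and let $\lambda=\lfloor\log_2q\rfloor$. A 3–CNF formula with a decomposition of width $w_0$ can be turned in polynomial time into an equisatisfiable system with the following properties. Every test has at most four pairs. At most $w_0/\lambda+3$ variables are active at any test. Adding a constant to all variables maps solutions to solutions.*

PROOF: Assign the Boolean variables greedily to $w_0+1$ registers, so that variables sharing a bag get different registers. Divide the registers into $\lfloor w_0/\lambda\rfloor+1$ groups of size at most $\lambda$. Each group has a current variable over $\mathbf Z_q$, decoded by a fixed surjection onto $\{0,1\}^\lambda$.

Scan the bags. When a Boolean variable first appears, give its group a new current variable. Add tests excluding all pairs of old and new values that disagree on another register of the group. For each clause, at a bag containing its variables, add tests excluding the values of the at most three current variables that falsify it. This system is equisatisfiable with the formula. At any test, one group has at most two active variables and the others have at most one.

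Finally add a variable $\nu_0$, and replace each test $\{(\nu,s_\nu)\}$ by the $q$ tests $\{(\nu_0,a)\}\cup\{(\nu,s_\nu+a)\}$, $a\in\mathbf Z_q$. These impose the old test on the differences $\nu-\nu_0$. $\diamond$

## 3. Complexity of pricing

### 3.1 Encoding values by cycles

A *word* on a node set $S$ is a simple directed cycle of length at least two on a subset $V\subseteq S$. Its arcs are divided into sets $P$ and $Q$, and one arc of $P$ is *marked*. We write $+$ for multiset union.

A family of words $(V_s,P_s,Q_s)$ is a *directed code* if the following holds: whenever $V_s=V_t$ and $P_s+Q_t$ is a single directed cycle through all of $V_s$, we have $s=t$. It is an *undirected code* if this holds with directions ignored.

An undirected pattern of this kind underlies the lower bound in [3]. We need one that respects directions. The factor $2^{n-1}$ below matches the rank over $GF(2)$ found by Raz and Spieker [13].

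**Lemma 2** *On $\gamma$ nodes there are a directed code with at least $(3+2\sqrt2)^{\gamma-o(\gamma)}$ words and an undirected code with at least $(3+\sqrt2)^{\gamma-o(\gamma)}$ words. On two nodes there is a directed code with two words.*

PROOF: Order $S$. Choose disjoint subsets $I=\{i_1<\dots<i_n\}$, $O=\{o_1<\dots<o_n\}$, $L$, and $R$, with $n\ge1$, and choose bits $a_2,\dots,a_n$. Start with the cycle $i_1\to o_1\to i_1$. For $m=2,\dots,n$:

- if $a_m=0$, replace the arc $o_1\to x$ leaving $o_1$ by $o_1\to i_m\to o_m\to x$;
- if $a_m=1$, replace the arc $x\to o_1$ entering $o_1$ by $x\to o_m\to i_m\to o_1$.

Put the arcs from $I$ to $O$ in $P$ and the others in $Q$. Subdivide one arc of $P$ by the nodes of $L$ and one arc of $Q$ by the nodes of $R$. Mark any arc of $P$.

Suppose that $V_s=V_t$ and that $P_s+Q_t$ is a single directed cycle through this set. The in– and out–degrees force both words to have the same $I,O,L,R$. Suppress $L$ and $R$, and let $a,a'$ be the bits of $s,t$. For $n\ge2$ there are three cases.

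- If $(a_n,a'_n)=(0,1)$, the union contains the subcycle $i_n\to o_n\to i_n$.
- If $(a_n,a'_n)=(1,0)$, it contains the subcycle $i_n\to o_1\to i_n$.
- If $a_n=a'_n$, it is a subdivision of the union obtained before the last step.

By induction $a=a'$, so the words form a directed code.

For an undirected code, keep only the words in which $I$ is the first half of $I\cup O$. Undirected degrees then determine $I,O,L,R$, and the same argument applies. The number of these words is
$$\sum_{n\ge1}\binom{\gamma}{2n}3^{\gamma-2n}2^{n-1}=\tfrac14\Big[(3+\sqrt2)^\gamma+(3-\sqrt2)^\gamma-2\cdot3^\gamma\Big].$$
For the directed code each term is multiplied by $\binom{2n}n\ge4^n/(\gamma+1)$. This gives the same expression with $2\sqrt2$ in place of $\sqrt2$, divided by $\gamma+1$, as a lower bound. For $\gamma=2$ the directed code has exactly two words. $\diamond$

### 3.2 Pricing with chord weights

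Fix a code on $\gamma$ nodes with $q\ge2$ words, indexed by $\mathbf Z_q$, and take a system from Lemma 1. We may assume that it has at least one test. The layout by variables and tests follows [10].

**The network.** Create a *block* $(\nu,\ell)$ for each variable $\nu$ active at test $\ell$. Whenever both $(\nu,\ell)$ and $(\nu,\ell+1)$ exist, place between them a copy of $S$, called an *interface*.

Every block and every test has an entry node and an exit node. Arrange them cyclically: the blocks of test 1, then test 1, the blocks of test 2, then test 2, and so on. Join each exit to the next entry by an arc, subdivided by a new *ring node*.

For each pair in a test, add a *check node*, joined to the entry and exit of the test by two *check links*. Give each block a *sensor* node for every node of its at most two interfaces.

For each $s\in\mathbf Z_q$, give block $(\nu,\ell)$ the following arcs. Each is subdivided by its own new node, called an *$s$–node* of the block.

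1. The arcs of $Q_s$ on the preceding interface, if there is one.
2. The unmarked arcs of $P_s$ on the following interface, if there is one, and an arc from the tail of the marked arc to the exit.
3. A path that starts at the entry and visits the block's sensors of all nodes in $V_s$. It then visits the check node of $(\nu,s)$, if test $\ell$ has this pair. It ends at the head of the marked arc on the following interface, or at the exit if there is no such interface.

Each half of a subdivided arc is a link of $G$ with a designated *forward* direction.

Finally add links called *ties*. Join the ring nodes by a path of ties, in their order, and call its first tie the *root*. For each block and each $s$, join the $s$–nodes by a path of ties. Tie each sensor to its interface node. The graph $G$ is simple, and the number $\tau(i)$ of ties at node $i$ is at most two.

A p–cycle is *proper* if it contains all ring nodes, uses no tie, and contains both ends or neither end of every tie. When we use a directed code, we also require that it traverse no half of a subdivided arc backward.

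**Lemma 3** *The system has a solution if and only if $G$ has a proper p–cycle. A solution $(s_\nu)$ yields one that traverses no link backward and contains, among the subdividing nodes of block $(\nu,\ell)$, exactly the $s_\nu$–nodes.*

PROOF: Given a solution, cross each block along its path for $s_\nu$. If there is a following interface, go around the word $s_\nu$ on it, from the head of the marked arc to its tail, and then to the exit. Cross each test through the check node of a pair $(\nu,s)$ with $s\ne s_\nu$. This gives the required cycle.

Conversely, let $c$ be proper. If a subdividing node is on $c$, so are both of its links that are not ties. The entry of a block is adjacent to one ring node and to one $s$–node for each $s$. Hence $c$ selects exactly one $s$ there. By the ties, it contains all $s$–nodes of the block and no other subdividing node of the block. Therefore a sensor is on $c$ exactly when its interface node belongs to $V_s$.

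Suppose that the blocks before and after an interface select $s$ and $t$. By the sensor ties, the nodes of $c$ on the interface form both $V_s$ and $V_t$. Each has degree two in $P_s+Q_t$, where the marked arc stands for the two arcs that replace it. In the directed case, each has one entering and one leaving arc. A cycle of $P_s+Q_t$ avoiding the marked arc would give a subcycle of $c$ without ring nodes, which is impossible. So $P_s+Q_t$ is a single cycle, and $s=t$. Thus all blocks of $\nu$ select the same value $s_\nu$.

The entry of each test is joined on $c$ to the check node of some pair $(\nu,s)$. If $s=s_\nu$, this node would have three links on $c$. Hence every test is passed. $\diamond$

**Theorem 1** *PPP is $(3+2\sqrt2)$–hard, and symmetric PPP is $(3+\sqrt2)$–hard. Both statements hold with $f^a\in\{0,\dots,6\}^A$ and $f^h\in\{0,-2,-3\}^A$.*

PROOF: Use the directed code of Lemma 2 for the first statement and the undirected code for the second. Put $f^a_{ij}=\tau(i)+\tau(j)$. In the directed case add $2$ in the backward direction of each half of a subdivided arc. Put $f^h=-2$ on both arcs of every tie, except that one arc of the root gets $-3$. All other chord weights are zero.

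A p–cycle $c$ pays $2\tau(i)$ for each of its nodes $i$, that is, $2$ for each end of a tie that it contains. Hence
$$f(c)=2n_1+4n_2+2n_3-\chi.$$
Here $n_1$ counts the ties with exactly one end on $c$, $n_2$ counts the ties used by $c$, and $n_3$ counts the penalized backward arcs. The term $\chi$ is $1$ if the root is a chord of $c$ and $0$ otherwise. So $f(c)<0$ exactly when $c$ is proper, and Lemma 3 shows that the reduction is correct.

It remains to bound the width. Make one bag for each block and each test, in order. Put into it its own nodes, its two neighboring ring nodes, the ring node that closes the cyclic order, and the check nodes of the current test. The number of these nodes depends only on $\gamma$. Keep each interface in all bags between its two blocks, inclusive.

A bag then holds at most one interface per active variable, and one more. Thus $w\le\gamma w_0/\lambda+O_\gamma(1)$. By Lemma 2, $\lambda\ge(1-o(1))\gamma\log_2\beta$ for the relevant $\beta$. So (3) holds for a sufficiently large constant $\gamma$. $\diamond$

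### 3.3 Pricing without chord weights

Ties are not available when $f^h=0$, so a cycle may skip part of a word. We need a code that tolerates this. In a *path code*, all words have the same marked arc, from a node $\omega$ to a node $\sigma$, and for $s\ne t$ there is no directed path from $\sigma$ to $\omega$ in $P_s+Q_t$.

**Lemma 4** *For arbitrarily large $\gamma$ there is a path code on $\gamma$ nodes with at least $3^{\gamma-o(\gamma)}$ words.*

PROOF: Take $\sigma$, $\omega$, and $3n$ ordered nodes. For disjoint sets $O=\{o_1<\dots<o_n\}$ and $I=\{i_1<\dots<i_n\}$ of the latter, form the path
$$\sigma\to o_1\to i_1\to\dots\to o_n\to i_n\to\omega.$$
Put the arcs leaving $O$ in $Q$ and the others in $P$. Rank these $M=(3n)!/(n!)^3$ paths lexicographically by $(o_1,-i_1,o_2,-i_2,\dots)$.

Suppose that $s$ precedes $t$. A walk from $\sigma$ in $P_s+Q_t$ must follow the common initial part of the two paths. If they first differ at $o_m$, the walk continues to $o_m(s)$. This node is smaller than $o_m(t)$ and larger than the earlier elements of $O_t$, so it is in neither $O_t$ nor $I_s$. If they first differ at $i_m$, the walk continues to $i_m(t)<i_m(s)$, which likewise is in neither $I_s$ nor $O_t$. No arc leaves such a node, so the walk does not reach $\omega$.

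Now put $n$ copies of this construction in series, identifying the end of each with the start of the next. Close them by a marked arc. Among the $M^n$ tuples of paths, keep those whose sum of ranks takes the most frequent value. For distinct kept tuples $s,t$, some coordinate of $s$ precedes that of $t$, and this copy cannot be crossed in $P_s+Q_t$. We obtain at least $M^{n-1}/n=3^{\gamma-o(\gamma)}$ words on $\gamma=n(3n+1)+1$ nodes. $\diamond$

The next proof uses a negative link that can be traversed only once, which is also the source of hardness in [1].

**Theorem 2** *Chord–free PPP is $3$–hard, even with $f^a\in\{-2,\dots,3\}^A$.*

PROOF: Build the network of Section 3.2 from a path code. Omit the ties, the sensors, and the visits of blocks to check nodes. Direct all links forward, with check links going from entry to exit, and call the resulting digraph $D$. Declare the following pairs of nodes to be *in conflict*:

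- an $s$–node and a $t$–node of the same block, for $s\ne t$;
- the check node of $(\nu,s)$ in test $\ell$ and an $s$–node of block $(\nu,\ell)$.

A solution gives, as before, a directed cycle through the ring nodes that contains no conflicting pair. Conversely, consider such a cycle through one ring node. An interface can be entered only from the entry of its preceding block and left only toward the exit of that block. So the cycle crosses all blocks and tests in order. The first kind of conflict selects one value per block, the path code makes the values of each variable agree, and the second kind enforces the tests.

We now express conflicts by weights. Every node in a conflict has one entering and one leaving arc in $D$. For each conflicting pair create a new link of weight $-2$ in both directions. Replace each node involved by a directed path through the links of all its conflicts, with fresh nodes before, between, and after them. The two paths through a conflict link traverse it in opposite directions.

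Give forward weight $1$ to the four links adjacent to each conflict link, and forward weight $0$ to all remaining links. On every link other than a conflict link, the backward weight exceeds the forward weight by $2$. Finally, choose one link at a ring node and subtract $1$ from both of its weights.

Apart from backward penalties, a conflict link and its four adjacent links contribute $0$ to a p–cycle that uses the conflict link. Otherwise they contribute $2$ for each end of the conflict link on the cycle. So a p–cycle is negative exactly when it uses the chosen link, never goes backward, and uses every conflict link that it touches. These are the conflict–free cycles of $D$ through the chosen ring node.

The replacement adds $O_\gamma(1)$ nodes to each bag. Hence (3) follows from Lemma 4 as in Theorem 1. $\diamond$

## 4. Exact pricing algorithms

We process a path decomposition as a sequence of steps. In each step a node enters the bag, a node leaves the bag, or a link with both ends in the bag is processed. Every link is processed once.

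### 4.1 Zero chord weights

**Theorem 3** *Given a path decomposition of width $w$, chord–free PPP with rational weights can be solved deterministically in time $3^w$ times a polynomial in the input length.*

PROOF: For each processed link choose one of its arcs or neither. For every vector in $\{-1,0,1\}^{\text{bag}}$, store a minimum weight choice with that vector of out–degrees minus in–degrees. Discard choices that leave this range, and allow a node to leave the bag only with balance zero.

Every p–cycle obeys these rules. Conversely, a final choice is balanced and has at most one arc per link, so it decomposes into p–cycles. If its weight is negative, so is the weight of one of these cycles. $\diamond$

### 4.2 Arbitrary chord weights

Chords between different cycles invalidate this decomposition argument, so we must keep track of connectivity. We adapt the method of [3], including its idea of reordering the basis.

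For perfect matchings $M,M'$ on a set $T$, let $H(M,M')=1$ if $M+M'$ is a single cycle, and $H(M,M')=0$ otherwise. Order $T$ as $t_1,\dots,t_{2n}$ and form the groups
$$\{t_1\},\ \{t_2,t_3\},\ \dots,\ \{t_{2n-2},t_{2n-1}\},\ \{t_{2n}\}.$$
A *basic* matching is a perfect matching in which every pair joins consecutive groups. There are $2^{n-1}$ of them, one for each choice of the element matched leftward in each two–element group. Let $\bar B$ make the opposite choice to $B$ in all these groups. Cygan, Kratsch, and Nederlof [3] prove that, for all $M$ and $M'$,
$$H(M,M')\equiv\sum_{B\text{ basic}}H(M,B)\,H(M',\bar B)\pmod 2.\tag{4}$$

**Lemma 5** *If $M'$ arises from a basic matching by exchanging two consecutive elements of $T$, then $H(M',B)=1$ for at most four basic $B$. These can be listed in polynomial time.*

PROOF: The exchanged elements lie in at most two groups. Consider a two–element group to the left of these, and let $t$ be its element that $M'$ matches leftward. If $B$ also matches $t$ leftward, then $t$ and all earlier groups form a proper subset closed under both matchings, so $H(M',B)=0$. The same holds on the right. Hence $B$ is determined outside at most two groups. $\diamond$

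**Theorem 4** *Given a path decomposition of width $w$, PPP with integer weights of absolute value at most $W$ can be solved with bounded error probability in time $(3+2\sqrt2)^w(|N|W)^{O(1)}$. For symmetric instances the base is $3+\sqrt2$.*

PROOF: Try every arc $(j_0i_0)$ as an arc of the cycle. Remove its link, add new nodes $i',j'$ with auxiliary arcs $(i'i_0)$ and $(j_0j')$, and keep these four nodes in all bags.

*Partial solutions.* A partial solution consists of a set $Y$ of nodes seen so far, including the four special nodes, and an arc set $X$. The set $X$ contains the auxiliary arcs and at most one arc of each processed link. It forms node–disjoint directed paths within $Y$, and every node of $Y$ that has left the bag has degree two. Its weight is $f^a_{j_0i_0}$, plus the weights of its other nonauxiliary arcs, plus $f^h_{ij}+f^h_{ji}$ for every processed but unused link $[ij]$ within $Y$.

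At the end, the partial solutions in which $i_0$ and $j_0$ have degree two correspond exactly to the p–cycles through $(j_0i_0)$, with the correct weights.

*The table.* Give each bag node one of five labels: outside $Y$, isolated in $Y$, of degree two, start of a path, or end of a path. Let $T$ be the set of nodes with one of the last two labels. It contains $i'$ and $j'$, and the paths define a perfect matching $M(X)$ on it.

We work in characteristic two, with an indeterminate $\zeta$ and an indeterminate $r_{ij}$ for each $(ij)\in A$. For each labeling $\Lambda$ and each basic matching $B$ on $T$, under a fixed order of the nodes, store
$$\Phi(\Lambda,B)=\sum_{(Y,X)\text{ with labeling }\Lambda}H(M(X),B)\;\zeta^{\text{weight}(Y,X)}\prod_{(ij)\in X\cap A}r_{ij}.$$
The number of entries is at most $\sum_\Lambda(\sqrt2)^{|T|}\le(3+2\sqrt2)^{w+5}$.

By (4) and Lemma 5, after two consecutive elements of $T$ are exchanged in the order, each new entry is a sum of at most four old ones. So we can pass to any order of $T$, and back, with polynomial work per entry.

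*Updates.* A node enters the bag either outside $Y$ or isolated in $Y$. It leaves only if it is outside $Y$ or has degree two. Leaving a link $[ij]$ unused multiplies the entry by $\zeta^{f^h_{ij}+f^h_{ji}}$ if both ends are in $Y$, and by $1$ otherwise.

Using $(ij)$ is allowed when both ends are in $Y$, no arc of $X$ leaves $i$, and none enters $j$. It multiplies by $r_{ij}\zeta^{f^a_{ij}}$ and changes $T$ in one of three ways.

1. Neither $i$ nor $j$ is in $T$. Append both to the order. A new basic matching containing $\{i,j\}$ receives zero. Any other contains pairs $\{x,i\}$ and $\{y,j\}$. It receives the old entry of the basic matching obtained by replacing these pairs with $\{x,y\}$.
2. Exactly one of $i,j$ is in $T$. The other takes its place in the order and in the matchings.
3. Both are in $T$. Move them to the end of the order. A new basic matching $B$ receives the old entry of $B\cup\{\{i,j\}\}$, which is basic. If $i$ and $j$ are ends of the same path, that partial solution contributes zero, because $T$ also contains $i'$ and $j'$. Thus no cycle is closed.

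After restoring the fixed order, we add all contributions with the same new labeling.

*Evaluation.* In the final entry, the coefficient of $\zeta^m$ is a sum of distinct monomials of degree at most $|N|$, one for each p–cycle of weight $m$ through $(j_0i_0)$. Run the computation with independent uniform values $r_{ij}$ from a field of characteristic two with at least $4|N|$ elements. By the Schwartz–Zippel lemma, a nonzero coefficient stays nonzero with probability at least $3/4$. All exponents of $\zeta$ have absolute value at most $|A|W$, which gives the time bound.

Repetition reduces the error. To recover a cycle, set the $r_{ij}$ to zero one at a time, keeping each change if a negative exponent survives.

For symmetric instances, use undirected paths and one indeterminate per link. The last two labels merge, leaving at most $(3+\sqrt2)^{w+5}$ entries. $\diamond$

## 5. The linear programming relaxation

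### 5.1 Lower bound

The shift invariance in Lemma 1 lets us prescribe the slack on the network of Section 3.2 without knowing a solution of the system.

**Theorem 5** *It is $(3+2\sqrt2)$–hard to distinguish instances of (LP) with optimal value $\Delta$ from those with no feasible solution of cost below $\Delta+1/(6|A|)$. This holds with $g=h=1$ and with integer demands and capacities bounded by a constant depending only on $\eta$ in (3). The problem remains $\mathcal{NP}$–hard with demands and capacities in $\{0,1,2\}$.*

PROOF: Take $G$ and $f$ from Theorem 1, for a directed code with $q$ words. Give multiplicity $\mu=q$ to ring nodes and $\mu=1$ to $s$–nodes. Give an interface node $i$ and its sensors multiplicity $|\{s:i\in V_s\}|$. The two ends of a tie then have the same multiplicity. Define the data as follows.

- Each half of a subdivided arc whose middle node has multiplicity $\mu$ gets capacity $\mu$ and a demand of $\mu$ in its backward direction.
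- A tie with ends of multiplicity $\mu$ gets capacity $\mu$ and a demand of $\mu$ in each direction.
- A check link gets capacity $q$ and no demand.

Write $d_{ij}$ for the demand from $i$ to $j$. Every feasible solution costs at least $\Delta$.

Suppose that the system has a solution. Put one unit of slack on each of the $q$ cycles that Lemma 3 gives for its shifts. Every variable takes every value exactly once among the shifts. So each half of a subdivided arc carries forward slack $\mu$, each tie is a chord of $\mu$ cycles, and each check link carries slack at most $q$. Routing every demand on its own arc, with $y=0$, satisfies (1) and (2) at cost $\Delta$.

Now suppose that the system has no solution, so that $f(c)\ge0$ for all $c$. Consider a feasible solution of cost $\Delta+\xi$. Demand not routed on its own arc travels along at least two arcs. Hence the total amount of such demand, plus $\sum_ey_e$, is at most $\xi$. By (2),
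$$\sum_c\alpha^c_{ij}z_c\le b_{[ij]}-d_{ij}+\xi\qquad\forall(ij)\in A.$$
On a tie the right side equals $\xi$, so (1) gives $\sum_c\rho^c_{ij}z_c\ge d_{ij}-2\xi$ there. Since $0\le f^a\le6$, $-3\le f^h\le0$, and $f^h$ vanishes off the ties,
$$0\le\sum_cf(c)z_c\le\sum_{(ij)\in A}f^a_{ij}(b_{[ij]}-d_{ij})+\sum_{(ij)\in A}f^h_{ij}d_{ij}+12|A|\xi.\tag{5}$$

Check links have weight zero, so only forward halves of subdivided arcs contribute to the first sum on the right. At each tied node $i$, the entering halves and the leaving halves both have total capacity $\mu(i)$. The first sum is therefore $\sum_i2\tau(i)\mu(i)=4\sum_{\text{ties}}\mu$. The second is $-4\sum_{\text{ties}}\mu-q$. Thus (5) gives $\xi\ge q/(12|A|)\ge1/(6|A|)$.

The width is that of Theorem 1, and all demands and capacities are at most $q$. The code with two words gives the last statement. $\diamond$

If each commodity instead pays nothing on its own arc, the optimal value is zero exactly when the formula is satisfiable. So with commodity–dependent routing costs, (LP) has no polynomial–time approximation within any factor unless $\mathcal P=\mathcal{NP}$.

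### 5.2 Upper bound

We use the following property of the ellipsoid method [5, Section 6.4]. Suppose that a polyhedron is defined by inequalities with a known bound on their encoding length, and that an oracle returns a violated one for any point outside it. Then polynomially many steps and oracle calls suffice to find a point of the polyhedron, or to collect inequalities that are already infeasible. The use of approximate pricing as the oracle goes back to Karmarkar and Karp [7].

**Theorem 6** *Let (LP) be feasible, with nonnegative integer data at most $W$, and let $0<\theta\le1$. Given a path decomposition of width $w$, a feasible solution within $\theta$ of the optimal value can be found with bounded error probability in time $(3+2\sqrt2)^w(|N|W/\theta)^{O(1)}$.*

PROOF: By (1), bridges carry no flow. Delete them, so that every arc lies on a p–cycle. Assume $\Delta>0$, put $\delta=\theta/(2|N|\Delta)$, and let $\mathrm{OPT}$ be the optimal value.

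Some optimal solution has acyclic commodity flows and componentwise minimal $z$. Each cycle in its support appears in a tight constraint (1). Hence $\sum_cz_c\le\sum_k\sum_{(ij)}x^k_{ij}\le|N|\Delta$. Charging $\delta$ per unit of each $z_c$ therefore raises the optimal value by at most $\theta/2$.

For a target $Z$, run the ellipsoid method on the dual of (LP), with the added constraint that its objective be at least $Z$. At a query point, first check the polynomially many constraints that do not come from cycles. They imply $u\le0$ and $-W\le v\le0$. If some $u_{ij}<-|N|W$, then any p–cycle through $(ji)$ gives a violated constraint.

Otherwise round all weights up to multiples of $\delta/|A|$ and apply Theorem 4 after scaling, with enough repetitions to make all calls reliable. A negative cycle for the rounded weights gives a violated constraint. If there is none, all reduced costs are at least $-\delta$; we then stop and *accept* $Z$.

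If $Z$ is accepted, the query point is dual feasible for the problem with the charge $\delta$, so $Z\le\mathrm{OPT}+\theta/2$. If it is not accepted, the collected constraints exclude every dual value of at least $Z$. Since zero is dual feasible, (LP) restricted to the polynomially many collected cycles is then feasible with value below $Z$.

The target $0$ is accepted, and $\mathrm{OPT}$ is polynomially bounded in $|N|W$. Bisection therefore finds an accepted and an unaccepted target at distance at most $\theta/2$. Solving the restricted problem of the latter gives the required solution. $\diamond$

Taking $\theta=1/(7|A|)$ decides the instances of Theorem 5, so the two bounds match.

## 6. Conclusions and research directions

We have strengthened the $\mathcal{NP}$–hardness of pricing p–cycles to matching algorithms and reductions in terms of pathwidth. For polynomially bounded integer weights and under the hypothesis of Section 2.2, the optimal bases are $3+2\sqrt2$ in general, $3+\sqrt2$ for symmetric arc weights, and $3$ for zero chord weights. Under the same hypothesis, no method for solving the LP relaxation to inverse polynomial accuracy has a smaller base than one that generates columns.

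Several questions remain. Theorem 4 is randomized and pseudopolynomial in the weights, and we do not know whether its bases can be attained deterministically or for arbitrary rational weights. Our lower bounds apply to treewidth as well, but our algorithms need a path decomposition. It would also be useful to know whether planar networks admit smaller bases.
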